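\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{remark}{Remark}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tP}{\widetilde{\mathcal{P}}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{A Short Proof That Mobility Increases D2D Offloading under Exponential Contacts and a Fixed Transmission Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a device-to-device (D2D) caching network, faster users meet more often but part sooner. Wang, Zhang, Song and Letaief showed that a beta approximation of the \emph{data offloading ratio} grows with the user speed, by differentiating an incomplete beta integral and tracking the signs of several auxiliary functions. In this paper, we give a short proof that uses no differentiation. We keep their model: independent stationary user pairs, exponential contact and inter-contact times, a given cache placement, a transmission rate unaffected by speed, and a deadline longer than the download time of a file. The share of a file left to the base station is written as a constant times $\E[\max(X(t),0)]/t$, where $X$ has stationary independent increments and $t$ grows with the speed. This quantity decreases by symmetry. The same argument handles the exact ratio, and the contact parameters may differ between pairs. Thus, when all speeds are scaled up by a common factor, both the approximate and the exact ratio strictly increase, provided that some user may request a file that it lacks and that is cached by a user it meets.
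\end{abstract}

\section{Introduction}

When mobile devices cache popular files, a request can be served by a nearby user over a device-to-device (D2D) link, which relieves the base station (BS). The amount of traffic served in this way depends on how the users move. A higher speed brings more contacts before the deadline, but makes each one shorter, so its net effect is not obvious.

This question was studied by Wang, Zhang, Song and Letaief \cite{wang17}, who modeled each user pair by alternating exponential contact and inter-contact times. They replaced the \emph{communication time} of a request by a beta variable with the same two moments. For identical user pairs and a fixed transmission rate, they proved that the resulting \emph{data offloading ratio} increases with the speed \cite[Proposition~2]{wang17}. Their proof expands the variance and differentiates it in the speed. It then differentiates an incomplete beta integral in a shape parameter, and finds the sign of a digamma expression through two further derivatives. In \cite{wang18}, the result was extended to nonidentical pairs, again for the approximation. In both works, the link to the exact ratio was checked by simulation.

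Related comparisons are known in applied probability. Whether a faster random environment helps a queue was asked in \cite{ross}. In \cite{br}, a supermodular ordering in the speed was obtained for stationary Markov chains that are stochastically monotone in both directions of time; see \cite{leskela} for a survey. This class contains birth--death chains, so for identical pairs a non-strict version of our exact result can also be drawn from that theory. The convex ordering of beta laws with a common mean is known as well. It follows from the sign-change criterion of \cite{kn}, and is a special case of the result on Dirichlet means in \cite{lp}. Closest in method are \cite{rb}, where the convex ordering of sample means was applied to wireless queues with mobility, and \cite{hp}, where exchangeability of excursions was used to show that a uniform speed-up shortens expected multiple-cover times. None of these results is invoked in our proofs.

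In this paper, we derive the theorem of \cite{wang17}, in the generality of \cite{wang18}, from one symmetry: independent and identically distributed (i.i.d.) summands contribute equally, on average, on any event determined by their sum. No derivative or series expansion is needed. One further identity gives strict monotonicity of the exact ratio in the same model. The tools are classical, namely the independence of a beta ratio from its gamma sum, the linearity of the conditional mean of a L\'evy process given its endpoint (see \cite{my}), and the description of sojourn times by random sums, as in the work of Tak\'acs \cite{takacs}. Our contribution is to bring both offloading ratios into a common form to which this symmetry applies.

\section{System Model and Performance Metric}

This section recalls the model of \cite{wang17}, with the pair-dependent parameters allowed in \cite{wang18}. We write $z^+=\max(z,0)$, and $\mathbf{1}$ denotes an indicator.

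\subsection{User Mobility Model}

Let $\mathcal{S}=\{1,\dots,N_u\}$ be the set of users. Each pair either never meets, or has a contact process of the following kind.

\begin{defn}
The \emph{contact process} $H_{i,j}(t)$ of two users who meet is a stationary Markov chain on $\{0,1\}$. It leaves state $1$ (in contact) at rate $\lambda^C_{i,j}\in(0,\infty)$, and leaves state $0$ at rate $\lambda^I_{i,j}\in(0,\infty)$. Different pairs have independent processes.
\end{defn}

Requests are placed at time $0$, and stationarity expresses the assumption in \cite{wang17} that the network has already been running for a long time. If all speeds are multiplied by $s>0$, the users follow the same paths $s$ times as fast, and the contact process becomes $H_{i,j}(st)$. Equivalently, all rates are multiplied by $s$. In the \emph{homogeneous case}, all pairs meet and share the same two rates.

\subsection{Caching and File Transmission Model}

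The library $\mathcal{F}$ consists of finitely many files of size $C$. The placement is fixed, with $x_{j,f}=1$ if user $j$ stores file $f$ and $x_{j,f}=0$ otherwise. User $i$ asks for file $f$ with probability $p_{i,f}$. The \emph{helpers} of this request form the set
\[
\cJ_{i,f}=\{j\ne i:\ x_{j,f}=1,\ \text{and $i$ and $j$ meet}\}.
\]
A user who lacks the file receives it at rate $R$ whenever some helper is in contact, where $R$ does not depend on $s$. Whatever is missing at the deadline $T^d$ comes from the BS. As in \cite{wang17}, we assume $T^d>C/R$. We choose the time unit so that $T^d=1$, and put
\[
r=C/R\in(0,1).
\]

\subsection{Performance Metric}

For a request $(i,f)$, let
\[
Z(t)=\prod_{j\in\cJ_{i,f}}\left[1-H_{i,j}(t)\right].
\]
At speed $s$, the user is \emph{idle} at time $t$ if $Z(st)=1$, and \emph{connected} otherwise. Its communication time is
\begin{equation}\label{eq:T}
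T^c(s)=1-\int_0^1 Z(st)\,dt.
\end{equation}
If $x_{i,f}=0$, the expected share of the file that arrives over D2D links is
\begin{equation}\label{eq:Pif}
\cP_{i,f}(s)=\E\Big[\min\Big(\frac{T^c(s)}{r},1\Big)\Big]
=1-\frac{\E[(r-T^c(s))^+]}{r},
\end{equation}
and the data offloading ratio of the network is
\begin{equation}\label{eq:P}
\cP(s)=\frac1{N_u}\sum_{i\in\mathcal{S}}\sum_{f\in\mathcal{F}}
p_{i,f}\left[x_{i,f}+(1-x_{i,f})\cP_{i,f}(s)\right].
\end{equation}
We call a request \emph{assisted} if $x_{i,f}=0$ and $\cJ_{i,f}\neq\emptyset$. For any other request, the bracket in \eqref{eq:P} equals $x_{i,f}$ at every speed.

\section{Data Offloading Ratio Analysis}

Throughout this section, an assisted request $(i,f)$ is fixed. We begin with the two moments that define the beta approximation. We then put the approximate and the exact ratio into the same form.

\subsection{Communication Time Analysis}

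Let $\kappa_j=\lambda^C_{i,j}+\lambda^I_{i,j}$ and $q_j=\lambda^C_{i,j}/\kappa_j$. The probability of being idle at a given time is $q=\prod_{j\in\cJ_{i,f}}q_j\in(0,1)$.

\begin{lem}\label{lem:mom}
For an assisted request, the mean $m=\E[T^c(s)]$ equals $1-q$ for every $s>0$, and
\[
\nu(s)=\frac{m(1-m)}{\Var[T^c(s)]}-1
\]
is positive, finite and strictly increasing in $s$.
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Approximate Data Offloading Ratio}

The beta variable with the same mean and variance as $T^c(s)$ is $Y\sim\mathrm{Beta}(m\nu(s),(1-m)\nu(s))$. Using it in \eqref{eq:Pif} gives
\begin{equation}\label{eq:tPif}
\tP_{i,f}(s)=1-\frac{\E[(r-Y)^+]}{r}.
\end{equation}
Let $\tP(s)$ denote \eqref{eq:P} with $\tP_{i,f}$ in place of $\cP_{i,f}$ for all assisted requests. This is the ratio analyzed in \cite{wang17,wang18}, where \eqref{eq:tPif} is written out with incomplete beta functions. We use a different expression.

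\begin{defn}
Let $G_1$ and $G_2$ be independent gamma processes. That is, they start at $0$, have stationary independent increments, and $G_1(t)$ and $G_2(t)$ are gamma variables with unit scale and shapes $mt$ and $(1-m)t$. Set
\[
\tX(t)=rG_2(t)-(1-r)G_1(t).
\]
\end{defn}

\begin{prop}\label{prop:beta}
For an assisted request and every $s>0$,
\begin{equation}\label{eq:beta}
\tP_{i,f}(s)=1-\frac1r\cdot\frac{\E[\tX(\nu(s))^+]}{\nu(s)}.
\end{equation}
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Exact Data Offloading Ratio}

This subsection is needed only for the extension to the exact ratio. At unit speed, the vector $(H_{i,j}(t))_{j\in\cJ_{i,f}}$ is a finite irreducible Markov chain, and the user is idle in exactly one of its states, namely $\mathbf{0}$. Start the chain there. By the strong Markov property, and because a holding time is independent of the jump that ends it, the successive idle and connected periods are all independent. The idle periods are exponential with rate $\Lambda=\sum_{j\in\cJ_{i,f}}\lambda^I_{i,j}$. The connected periods $B_1,B_2,\dots$ are i.i.d. and positive, and have finite mean because the chain is finite and irreducible.

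\begin{defn}\label{def:X}
Let $M$ be the Poisson process of rate $\Lambda$ whose gaps are these idle periods. Set
\[
W(t)=\sum_{k=1}^{M(t)}B_k,\qquad X(t)=rt-W((1-r)t).
\]
\end{defn}

Thus $W$ is a compound Poisson process, and $W(t)$ is the connected time that accumulates before the total idle time exceeds $t$. The law of $B_k$ will not be needed.

\begin{prop}\label{prop:exact}
For an assisted request and every $s>0$,
\begin{equation}\label{eq:exact}
\cP_{i,f}(s)=1-\frac qr\cdot\frac{\E[X(s)^+]}{s}.
\end{equation}
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

\section{Effect of Mobile User Speed}

The laws of the processes $\tX$ and $X$ do not depend on the speed. In \eqref{eq:beta} and \eqref{eq:exact}, a higher speed only means that the process is averaged over a longer time. Lemma~\ref{lem:avg} describes the effect of such averaging.

\begin{lem}\label{lem:avg}
Let $V(t)$, $t\ge0$, have stationary independent increments, with $V(0)=0$ and $\E|V(t)|\le Kt$ for a constant $K$. Suppose that, for each $t>0$, the variable $V(t)$ is unbounded below and $\Pr[V(t)>0]>0$. Then $\E[V(t)^+]/t$ is strictly decreasing on $(0,\infty)$.
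\end{lem}
\begin{proof}
See Appendix D.
\end{proof}

The main result now follows.

\begin{prop}\label{prop:main}
Consider the model of Section II, in which $R$ is independent of the speed and $T^d>C/R$. If some assisted request has $p_{i,f}>0$, then both the approximate ratio $\tP(s)$ and the exact ratio $\cP(s)$ are strictly increasing in $s>0$. Otherwise, both are constant.
\end{prop}
\begin{proof}
See Appendix E.
\end{proof}

\begin{remark}
In the homogeneous case, an assisted request exists exactly when the caches are not all the same. Hence the statement on $\tP$ contains \cite[Proposition~2]{wang17}. The condition $p_{i,f}>0$ is implicit there, and the last part of Proposition~\ref{prop:main} shows that it cannot be dropped. The statement on $\tP$ uses neither Section III-C nor Appendix C, while the statement on $\cP$ uses neither the variance nor the beta law.
\end{remark}

\section{Conclusions}

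We revisited the effect of speed on D2D caching with independent stationary exponential contacts, a fixed transmission rate, and a deadline exceeding the download time. The beta approximation of the data offloading ratio was expressed through a difference of gamma processes, and the exact ratio through a compound Poisson process with drift. One symmetry argument then showed that both strictly increase under a common speed-up, whenever an assisted request has positive probability. In particular, the gain from mobility found in \cite{wang17} is a property of the model itself, and does not depend on the accuracy of the approximation.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:mom}}

Since $\E[Z(st)]=q$, \eqref{eq:T} gives $m=1-q$. The two-state chain $H_{i,j}$, started at $0$, is at $0$ at time $u$ with probability $q_j+(1-q_j)e^{-\kappa_ju}$. By independence of the pairs,
\begin{align*}
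&\Var[T^c(s)]+q^2=\int_0^1\!\!\int_0^1\E[Z(st)Z(su)]\,dt\,du\\
&\quad=\int_0^1\!\!\int_0^1\prod_{j\in\cJ_{i,f}}
\left[q_j^2+q_j(1-q_j)e^{-s\kappa_j|t-u|}\right]dt\,du.
\end{align*}
For $t\ne u$, the integrand strictly decreases in $s$ and lies strictly between $q^2$ and $q$. So the variance strictly decreases in $s$ and lies strictly between $0$ and $q-q^2=m(1-m)$. This gives the claims on $\nu$.

\subsection{Proof of Proposition \ref{prop:beta}}

Write $\nu=\nu(s)$, $G=G_1(\nu)+G_2(\nu)$ and $Y=G_1(\nu)/G$. We use the standard beta--gamma factorization: the joint density of $(Y,G)$ is proportional to
\[
y^{m\nu-1}(1-y)^{(1-m)\nu-1}\cdot g^{\nu-1}e^{-g}.
\]
Thus $Y$ has the beta law in \eqref{eq:tPif} and is independent of $G$, whose mean is $\nu$. Since $G\,(r-Y)=\tX(\nu)$,
\[
\nu\,\E[(r-Y)^+]=\E[G\,(r-Y)^+]=\E[\tX(\nu)^+],
\]
which turns \eqref{eq:tPif} into \eqref{eq:beta}.

\subsection{Proof of Proposition \ref{prop:exact}}

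Let $d=1-r$, and let $L(u)=\int_0^uZ(st)\,dt$ be the idle time up to $u$. By \eqref{eq:T}, $r-T^c(s)=L(1)-d$. On every path,
\begin{equation}\label{eq:path}
(L(1)-d)^+=\int_0^1Z(st)\,\mathbf{1}\{L(1)-L(t)>d\}\,dt.
\end{equation}
Indeed, both sides vanish if $L(1)\le d$. Otherwise, the indicator equals $1$ precisely until $L$ first reaches $L(1)-d$, so the integral equals $L(1)-d$.

The event $Z(st)=1$ has probability $q$, and given this event the chain restarts from $\mathbf{0}$. Write $\Pr_{\mathbf{0}}$ for the law of the chain started there. Taking expectations in \eqref{eq:path} and putting $u=1-t$, we obtain
\[
\E[(r-T^c(s))^+]=q\int_0^1{\Pr}_{\mathbf{0}}[L(u)>d]\,du.
\]
Now $L(u)>d$ means that the unit-speed chain is idle for longer than $sd$ during $[0,su]$. For the chain started at $\mathbf{0}$, Definition~\ref{def:X} shows that this happens exactly when $su>sd+W(sd)$. Therefore
\[
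\E[(r-T^c(s))^+]=q\,\E\Big[\Big(1-d-\frac{W(sd)}{s}\Big)^{+}\Big]
=q\,\frac{\E[X(s)^+]}{s},
\]
which turns \eqref{eq:Pif} into \eqref{eq:exact}.

\subsection{Proof of Lemma \ref{lem:avg}}

Fix $0<a<b$, and let $A=\{V(b)>0\}$. Cut $[0,b]$ into $n$ equal intervals. The $n$ increments of $V$ are i.i.d., and $A$ depends only on their sum, so they all have the same expectation on $A$. Hence
\[
\E[V(t)\mathbf{1}_A]=\frac tb\,\E[V(b)\mathbf{1}_A]
\]
whenever $t/b\in[0,1]$ is rational. This extends to all $t\in[0,b]$, because $\E|V(t)-V(u)|\le K|t-u|$. Taking $t=a$ gives
\[
\frac{\E[V(b)^+]}{b}=\frac{\E[V(a)\mathbf{1}_A]}{a}<\frac{\E[V(a)^+]}{a}.
\]
For the last step, $V(a)\mathbf{1}_A\le V(a)^+$ always holds, and it is strict on the event $\{V(a)>0\ge V(b)\}$. This event has positive probability, since $\Pr[V(a)>0]>0$ and the increment $V(b)-V(a)$ is independent of $V(a)$ and unbounded below.

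\subsection{Proof of Proposition \ref{prop:main}}

Fix an assisted request. Both $\tX$ and $X$ start at $0$ and have stationary independent increments. We check the remaining hypotheses of Lemma~\ref{lem:avg} for $t>0$.

First, $\E|\tX(t)|\le\E[G_1(t)+G_2(t)]=t$. As $0<r<1$, the variable $\tX(t)$ is a difference of positive multiples of independent gamma variables, so it is unbounded in both directions. By \eqref{eq:beta} and Lemmas~\ref{lem:mom} and~\ref{lem:avg}, $\tP_{i,f}(s)$ strictly increases in $s$.

Next, $\E|X(t)|\le(1+\Lambda\E[B_1])t$. With probability $e^{-\Lambda(1-r)t}$, we have $X(t)=rt>0$. Moreover, $X(t)$ is unbounded below, because the Poisson count is unbounded and the $B_k$ are i.i.d., positive and independent of it. By \eqref{eq:exact} and Lemma~\ref{lem:avg}, $\cP_{i,f}(s)$ strictly increases in $s$.

Finally, each assisted request enters \eqref{eq:P} with weight $p_{i,f}/N_u\ge0$, and all other terms are constant. So $\tP$ and $\cP$ strictly increase if one of these weights is positive, and are constant otherwise.

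\end{document}
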